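# Bayesian Fictitious Play in Linear Oligopoly: Global Convergence and Its Limits for Risk-Averse Firms

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Yazar's model of repeated Cournot competition with linear demand and quadratic costs, risk-averse firms learn both the mean and the variance of their rivals' supply. For identical firms whose reaction slopes are smaller than one in absolute value, the equilibrium was shown to be locally stable. We study the global dynamics under the same slope condition, allowing unequal costs, risk attitudes and capacities, as well as i.i.d. demand shocks. We prove convergence from every prior when an index, risk aversion times the demand slope times the squared largest output, is below an explicit bound that does not involve the number $M$ of firms. For identical firms without capacities, we obtain global convergence for any given risk aversion once $M$ is large enough. We also prove that local stability does not always extend to global stability. With many identical firms, no shocks, and risk aversion above a constant times $M^2$, some priors produce outputs that never converge. Our bound on the index is therefore optimal up to a factor depending only on the reaction slope.

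**Keywords:** Bayesian learning; Cournot model; fictitious play; risk aversion; global stability; endogenous volatility

## 1. Introduction

A firm in a repeated Cournot market must commit to an output before it sees what its rivals supply. Whether the market finds its equilibrium depends on how that supply is forecast. Best responses to the last observation can fail with three or more firms [1]. Fictitious play [2] averages the whole history and is much more stable [3,4].

Yazar [5] extended fictitious play to risk-averse firms that also learn the variance of rival supply. This creates a feedback loop. A change in output raises the rivals' variance estimates, the rivals cut production, and their cuts generate further variance. The main result of [5], its Theorem 2, says that for identical firms this loop dies out if beliefs start close to equilibrium. We ask what happens from arbitrary priors.

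*Related Work:* Global convergence results for risk-neutral Cournot fictitious play go back to Deschamps [3] and Thorlund-Petersen [4]. For the continuous-time adjustment process, see [6,7] and, recently, [8]. In these models the reaction functions do not depend on past volatility. Variance learning has been studied in cobweb markets with fading memory [9] and in asset markets [10]. Liang, Mohammadi and Zhang [11] give convergence and non-convergence results for risk-sensitive fictitious play in two-player finite games where one player has two actions. Tao and Xu [12] treat risk-averse Bayesian players who learn an exogenous type distribution. We know of no earlier global result, positive or negative, for the variance-learning model of [5].

*Contributions:* We keep linear demand, quadratic costs and the slope condition of [5] throughout.

- Theorem 1 covers heterogeneous firms, arbitrary priors and demand shocks. For any degree of risk aversion, it gives explicit lower bounds on the outputs and forecast errors of a non-convergent path. An explicit sufficient condition for global convergence follows.
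- Theorem 2 covers identical firms without capacities, the setting of [5]. It gives global convergence for risk aversion up to a constant times $M$, with a rate when there are no shocks.
- Theorem 3 produces non-convergent paths for identical firms without shocks, when $M$ is large and risk aversion exceeds a constant times $M^2$.

In large symmetric markets without shocks, with capacities equal to twice the equilibrium output, the critical risk aversion thus has exact order $M^2$. Without capacities, we locate it only between the orders $M$ and $M^2$.

Section 2 sets up the model. Sections 3, 4 and 5 prove the three theorems, and Section 6 concludes.

## 2. Cournot Model and Previous Work

There are $M\ge2$ firms. Firm $i$ produces $q_{i,t}\in[0,K_i]$, where $0<K_i\le\infty$, at cost $c_iq^2+d_iq$. We write $Q_t=\sum_iq_{i,t}$ and $Q_{-i,t}=Q_t-q_{i,t}$. The price is $a-b(Q_t+\zeta_t)$, where $b>0$, $a>d_i$ and $b+c_i>0$. The shocks $\zeta_t$ are i.i.d. with mean zero and finite variance $s^2\ge0$.

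### 2.1. Learning the Mean and the Variance

The price reveals $Y_{i,t}=Q_{-i,t}+\zeta_t$ to firm $i$. The firm has a normal-inverse gamma prior with parameters $\nu_{i,0}\in\mathbb R$, $\kappa_{i,0}\ge1$, $\alpha_{i,0}>1$ and $\beta_{i,0}>0$. Omitting the index $i$, the conjugate updates [13] are $\kappa_t=\kappa_0+t$, $\alpha_t=\alpha_0+t/2$ and

$$\nu_{t+1}=\nu_t+\frac{Y_{t+1}-\nu_t}{\kappa_{t+1}},\qquad \beta_{t+1}=\beta_t+\frac{\kappa_t(Y_{t+1}-\nu_t)^2}{2\kappa_{t+1}}.\tag{1}$$

The predictive variance is $V_t=\beta_t(\kappa_t+1)/((\alpha_t-1)\kappa_t)$. The formula in [5] has $\kappa_t-1$ in the numerator, and our proofs cover both versions.

Firm $i$ maximizes expected profit minus $\gamma_i\ge0$ times the variance of profit. With $[\cdot]_i$ denoting projection onto $[0,K_i]$, it chooses

$$q_{i,t+1}=\left[\frac{a-d_i-b\nu_{i,t}}{2(b+c_i+\gamma_ib^2V_{i,t})}\right]_i.\tag{2}$$

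### 2.2. Equilibrium and Local Stability

Let $\gamma=\max_i\gamma_i$, and put

$$k_i=2(b+c_i+\gamma_ib^2s^2),\qquad A_i=\frac{a-d_i}{k_i},\qquad \rho_i=\frac b{k_i},\qquad g_i=2\gamma_ib\rho_i.$$

Our standing assumption is the slope condition

$$\rho:=\max_i\rho_i<1,\qquad\text{and we write }\lambda=1-\rho.\tag{3}$$

The equilibrium is defined by $q_i^*=[A_i-\rho_iQ^*_{-i}]_i$. It exists and is unique, since these are the optimality conditions for the strictly concave quadratic $\sum_i\big((a-d_i)q_i-(k_i-b)q_i^2/2\big)-bQ^2/2$. For $s=0$ it is the ordinary Cournot–Nash equilibrium.

We say that *learning converges* if $q_{i,t}\to q_i^*$, $\nu_{i,t}\to Q_{-i}^*$ and $V_{i,t}\to s^2$ for all $i$. Firms are *identical* if they share $c,d,\gamma,K$. Their priors may still differ. For identical firms we write $q^*=A/(\lambda+M\rho)$, which is the equilibrium output whenever $K\ge q^*$.

Theorem 2 of [5] states local asymptotic stability under (3), for identical firms without shocks or capacities.

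## 3. Bayesian Fictitious Play from Arbitrary Priors

Following the differential equation method of stochastic approximation [14], we compare learning with the system

$$x_i'=e_i,\qquad v_i'=u_i^2-v_i,\qquad q_i=\left[\frac{A_i-\rho_iX_{-i}}{1+g_iv_i}\right]_i.\tag{4}$$

Here $X=\sum_ix_i$, $X_{-i}=X-x_i$, and

$$e_i=q_i-x_i,\qquad E=\sum_ie_i,\qquad u_i=E-e_i.$$

Thus $u_i$ is firm $i$'s error in forecasting rival supply.

A *complete solution* is a bounded solution of (4) on $\mathbb R$ with $x_i,v_i\ge0$. For such a solution, put $U=\sup_{i,\tau}|u_i(\tau)|$. Define $\langle f\rangle(\tau)=\int_0^\infty e^{-l}f(\tau-l)\,dl$. Then $\langle f+f'\rangle=f$ for bounded Lipschitz $f$, so

$$x_i=\langle q_i\rangle,\qquad v_i=\langle u_i^2\rangle.\tag{5}$$

For a path of the learning process, let

$$\bar q=\limsup_{t}\max_iq_{i,t},\qquad \bar U=\limsup_t\max_i|Q_{-i,t+1}-\nu_{i,t}|.$$

**Lemma 1.** *Almost surely, $\bar q\le\max_i\min(K_i,A_i)$, and either learning converges or there is a complete solution with all $q_i\le\bar q$ and $0<U\le\bar U$.*

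**Proof.** Outputs are nonnegative, so $\nu_{i,t}\ge(\kappa_{i,0}\nu_{i,0}+\sum_{j\le t}\zeta_j)/\kappa_{i,t}$. By (2), outputs are then bounded both almost surely and in $L^2$. The martingale $\sum_tQ_{-i,t}\zeta_t/t$ is bounded in $L^2$, and Kronecker's lemma gives $t^{-1}\sum_{j\le t}Q_{-i,j}\zeta_j\to0$ almost surely.

Let $x_{i,t}$ be the sample mean of $q_{i,1},\dots,q_{i,t}$, and $v_{i,t}$ the sample variance of $Q_{-i,1},\dots,Q_{-i,t}$. With $\bar Y_t$ the sample mean of the observations, (1) gives

$$\nu_t=\frac{\kappa_0\nu_0+t\bar Y_t}{\kappa_t},\qquad 2\beta_t=2\beta_0+\sum_{j\le t}(Y_j-\bar Y_t)^2+\frac{\kappa_0t}{\kappa_t}(\bar Y_t-\nu_0)^2.$$

By the strong law, $\nu_{i,t}=X_{-i,t}+o(1)$ and $V_{i,t}=s^2+v_{i,t}+o(1)$. Hence $q_{i,t+1}$ differs by $o(1)$ from the function $q_i$ of (4) evaluated at $(x_t,v_t)$. This proves the bound on $\bar q$. It also shows that the bounded sequence $(x_t,v_t)$ is an Euler scheme for (4), with steps $1/(t+1)$ and errors $o(1)$ in the vector field.

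If learning does not converge, a subsequence of $(x_t,v_t)$ tends to a point other than $((q_i^*)_i,0)$. Interpolate linearly and shift the time origin along this subsequence. The Arzelà–Ascoli theorem gives a complete solution through that point, with $q_i\le\bar q$ and $U\le\bar U$.

If $U=0$, then $\sum_iu_i=(M-1)E$ gives $E=0$ and all $e_i=0$, while (5) gives $v=0$. The solution would be the equilibrium, a contradiction. □

**Theorem 1.** *Assume (3), and let the priors be arbitrary. Almost surely, either learning converges or both*

$$2\gamma b\,\bar q\,\bar U\ge\frac{1-\rho}{1+\rho}\qquad\text{and}\qquad16\gamma b\,\bar q^{\,2}>1-\rho.\tag{6}$$

*In particular, learning converges almost surely from every prior if*

$$16\gamma b\max_i\min(K_i,A_i)^2\le1-\rho.\tag{7}$$

**Remark 1.** Neither bound in (6) involves $M$. Theorem 3 shows that both are optimal up to factors depending only on $\rho$.

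**Proof.** Consider a complete solution with $q_i\le\bar q$ and $U>0$, and put $\theta=2\gamma b\bar q$. By Lemma 1, it suffices to prove (6) with $U$ in place of $\bar U$. By (5), $|e_i|\le\bar q$ and $0\le v_i\le U^2$. In particular $\bar q>0$.

Each $q_i$ is Lipschitz, and differentiation gives, almost everywhere,

$$q_i'=-\chi_i\big(u_i+\theta_i(u_i^2-v_i)\big),\qquad 0\le\chi_i\le\rho,\quad0\le\theta_i\le\theta.\tag{8}$$

Here $\theta_i=2\gamma_ibq_i$, while $\chi_i=\rho_i/(1+g_iv_i)$ if $0<q_i<K_i$ and $\chi_i=0$ otherwise. Also $e_i'=q_i'-e_i$ and $E'=\sum_iq_i'-E$.

*Step 1: small errors cannot sustain themselves.* We adapt the maximum-minus-minimum function of consensus theory [15]. Let $\varphi=\theta U^2$, which bounds $|\theta_i(u_i^2-v_i)|$, and set

$$H=\max\{E,\ \max_ie_i+\varphi\},\qquad L=\min\{E,\ \min_ie_i-\varphi\}.$$

Almost everywhere, $H'$ equals the derivative of any function attaining the maximum. If $H=E$, then every $u_i\ge\varphi$, so every $q_i'\le0$ and $H'\le-H$. If $H=e_i+\varphi$, then $q_i'\le\chi_i(\varphi-u_i)\le\rho(H-E)$. The same reasoning applies to $L$, so

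$$H'\le-H+\varphi+\rho(H-E),\qquad L'\ge-L-\varphi-\rho(E-L).$$

Thus $(H-L)'\le-\lambda(H-L)+2\varphi$. Boundedness on $\mathbb R$ forces $H-L\le2\varphi/\lambda$. Since $|u_i|\le H-L-\varphi$, we obtain $U\le\theta U^2(1+\rho)/\lambda$, that is,

$$\theta U\ge\frac{\lambda}{1+\rho}.\tag{9}$$

This is the first bound.

*Step 2: errors are comparable to one firm's output.* Suppose that the second bound fails, so that $\theta\bar q\le\lambda/8$. We claim that $-\bar q\le E\le2\bar q$.

If $-2\bar q\le E\le-\bar q$, then $-3\bar q\le u_i\le0$ for every $i$. The bracket in (8) is at most $u_i(1-3\theta\bar q)\le0$, so $E'\ge-E>0$. Hence $E$ cannot cross $-\bar q$ downward. If $E<-\bar q$ at some time, then $X'=E<-\bar q$ at all earlier times, which contradicts boundedness.

Next suppose $\bar E=\sup E>2\bar q$. Then $v_i\le U^2\le(\bar E+\bar q)^2$. At the level $E=\bar E$ we have $u_i\ge\bar E-\bar q$, so the bracket in (8) is at least

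$$\bar E-\bar q-4\theta\bar q\bar E\ge\bar E/2-\bar q>0.$$

By continuity of this estimate, there is a level $E_1\in(\bar q,\bar E)$ above which all the brackets are positive. Thus $E'\le-\bar q$ whenever $E>E_1$. Following $E$ backward from such a time again contradicts boundedness. The claim follows.

Consequently $U\le3\bar q$ and $\theta U\le3\lambda/8<\lambda/(1+\rho)$. This contradicts (9). □

## 4. Bayesian Fictitious Play with Many Firms

Without capacities, condition (7) involves the monopoly output. We now show that competition can supply a much smaller bound on long-run outputs. We first record a quantitative form of the local result of [5]. For identical firms, put $D_t=(\nu_{i,t}-(M-1)q^*,\,V_{i,t})_i$.

**Lemma 2.** *Let firms be identical, with $s=0$, $K>q^*$ and (3). Fix all $\kappa_{i,0}$ and $\alpha_{i,0}$. There are a norm, a time $t_1$ and a radius $\delta_1>0$ with the following property. If $\|D_t\|\le\delta_1$ for some $t\ge t_1$, then $\|D_t\|$ is nonincreasing thereafter and is $O(t^{-\lambda})$.*

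**Proof.** Let $Z=\mathbf 1\mathbf 1^{\mathsf T}-I$. Expanding (1) and (2) gives

$$D_{t+1}=\Big(I+\frac Gt\Big)D_t+O\Big(\frac{\|D_t\|^2}{t}+\frac{\|D_t\|}{t^2}\Big),\qquad G=\begin{pmatrix}-I-\rho Z&-gq^*Z\\0&-I\end{pmatrix}.$$

The diagonal blocks are symmetric and have disjoint spectra. So $G$ is diagonalizable, with eigenvalues $-\lambda$, $-1-(M-1)\rho$ and $-1$. In the Euclidean norm of an eigenbasis, for large $t$ and small $D_t$,

$$\|D_{t+1}\|\le\big(1-\lambda/t+O(\|D_t\|/t+t^{-2})\big)\|D_t\|.$$

This gives monotonicity and $\|D_t\|=O(t^{-\lambda/2})$. The error terms are then summable, and the stated rate follows. □

**Theorem 2.** *Consider identical firms without capacities, and assume (3). If*

$$32\gamma bM(q^*)^2\le1-\rho,\tag{10}$$

*then learning converges almost surely from every prior. If also $s=0$, then $|q_{i,t}-q^*|=O(t^{-(1-\rho)})$.*

**Remark 2.** Since $q^*<(a-d)/(bM)$, condition (10) holds whenever $M\ge32\gamma(a-d)^2/(b(1-\rho))$. For every fixed $\gamma$, the local theorem of [5] therefore becomes global once there are enough firms.

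**Proof.** Take any complete solution. Put

$$p=A-\rho X,\qquad B_i=p+\rho x_i,\qquad\omega_i=1+gv_i,\qquad Q^*=Mq^*.$$

We have $X'\le M\max(p,0)-\lambda X$. The right side is strictly decreasing in $X$ and vanishes at $Q^*$, so boundedness on $\mathbb R$ gives $X\le Q^*$. Hence $p\ge\lambda q^*>0$ and $q_i=B_i/\omega_i$.

Let $\bar p=\sup p$ and $N=\bar p/\lambda$. From $x_i'\le\bar p-\lambda x_i$ we get $x_i\le N$, and so $q_i\le B_i\le N$. We will show that $N<2q^*$.

Let $\Pi=\sum_iB_i^2/(2\omega_i)$, so that $0\le\Pi\le NQ/2$, where $Q=X+E$. Since $B_i'=-\rho u_i$ and $\omega_i'\ge-\omega_i$, we have $\Pi'\le\Pi-\rho\sum_iq_iu_i$. Equivalently,

$$\rho E^2\le(\Pi-\Pi')-\rho XE+\rho\sum_iq_ie_i.$$

The range of $X$ has length at most $\bar p/\rho$. The averages of the three terms on the right therefore satisfy

$$\langle\Pi-\Pi'\rangle=2\langle\Pi\rangle-\Pi\le NQ^*,$$

$$-\rho\langle XE\rangle=\tfrac\rho2\big(\langle X^2\rangle-X^2\big)\le\lambda NQ^*,\qquad \rho\Big\langle\sum_iq_ie_i\Big\rangle\le\rho NQ^*.$$

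Thus $\langle E^2\rangle\le2NQ^*/\rho$. Also $\langle e_i^2\rangle=\langle q_i^2\rangle-x_i^2\le NQ^*$. By (5), $v_i\le2\langle E^2\rangle+2\langle e_i^2\rangle\le6NQ^*/\rho$, and hence

$$\omega_i\le\Omega:=1+12\gamma bNQ^*.$$

It follows that $Mp+\rho X\le\Omega(X+E)$. Choose times along which $p\to\bar p$ and $p'=-\rho E\to0$. We obtain $M\bar p\le(\Omega-\rho)Q^*$. By (10),

$$\lambda N\le\lambda q^*+12\gamma bM(q^*)^2N\le\lambda q^*+\tfrac38\lambda N.$$

So $N<2q^*$, and $16\gamma bN^2\le\lambda$ because $M\ge2$. The proof of Theorem 1, with $N$ as the output bound, shows that $U=0$. Lemma 1 now gives convergence, and Lemma 2 gives the rate. □

## 5. Persistent Volatility under Strong Risk Aversion

Some restriction on risk aversion is necessary, even in the exact setting of [5].

**Theorem 3.** *For every $\rho\in(0,1)$ there is a constant $C=C(\rho)$ with the following property. Consider identical firms with slope $\rho$, no shocks, and $2q^*\le K\le\infty$. If $M\ge C$ and $\gamma b(q^*)^2\ge C$, then there are priors for which the outputs do not converge, while for all $i$ and $t\ge0$,*

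$$|q_{i,t+1}-q^*|\le\frac{C}{\gamma bq^*},\qquad|Q_{-i,t+1}-\nu_{i,t}|\le\frac C{\gamma bq^*}.\tag{11}$$

**Remark 3.** These paths have $\bar q\le2q^*$ and $\gamma b\bar q\bar U\le2C$. When $\gamma b(q^*)^2=C$, they also have $\gamma b\bar q^{\,2}\le4C$. This proves the optimality asserted in Remark 1.

**Remark 4.** Let $K=2q^*$, $s=0$ and $M\ge C$. Learning converges from every prior if $\gamma b(q^*)^2\le(1-\rho)/64$, and fails from some priors if $\gamma b(q^*)^2\ge C$. For fixed demand and costs, the critical risk aversion therefore has order $M^2$.

### 5.1. Reduction to Two Groups

Split the firms into groups of sizes $n_1=\lfloor M/2\rfloor$ and $n_2=\lceil M/2\rceil$, with a common prior within each group. Put $\pi_j=n_j/M$, $\mu=1/(M-1)$ and $\varepsilon=1/(g(q^*)^2)$. For a firm in group $j$, write

$$x_j=q^*(1+\varepsilon\xi_j),\qquad gv_j=\varepsilon w_j,\qquad y_j=n_1\xi_1+n_2\xi_2-\xi_j.$$

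While outputs are interior, (4) becomes

$$\xi_j'=-\xi_j-\frac{\rho y_j+w_j}{1+\varepsilon w_j},\qquad w_j'=(y_j')^2-w_j.\tag{12}$$

Let $y=\pi_1y_1+\pi_2y_2$ and $z=(\xi_1-\xi_2)/2$. Then $2\pi_j=1+O(\mu)$ and

$$\xi_1=\mu y+2\pi_2z,\quad\xi_2=\mu y-2\pi_1z,\quad y_1=y-2\pi_2z,\quad y_2=y+2\pi_1z.$$

Let $S=y'$ and $\Delta=z'$, as given by (12). Solving (12) for $w_j$ gives

$$w_j=-\frac{\xi_j'+\xi_j+\rho y_j}{1+\varepsilon(\xi_j'+\xi_j)}.\tag{13}$$

So on any fixed bounded set, $(y,z,S,\Delta)$ are smooth coordinates for small $\varepsilon$. On such a set, both $q_j-q^*$ and the forecast errors are $O(\varepsilon q^*)$, uniformly in $M$. In particular, outputs are interior.

Equation (13) gives $w_{1,2}=-\rho y\mp(\Delta+\lambda z)+O(\mu+\varepsilon)$. Differentiating (12) gives

$$\xi_j''=-\xi_j'-\rho y_j'-(y_j')^2+w_j+O(\varepsilon),\qquad y_{1,2}'=S\mp\Delta+O(\mu).$$

The $\pi$-weighted mean of the $\xi_j''$ is $\mu S'$, and their half-difference is $\Delta'$. Set $r=\rho^2/4-\rho y$, $\sigma=S+\rho/2$ and $m=\lambda z$. Up to additive errors $O(\mu+\varepsilon)$, we obtain

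$$\mu\sigma'=r-\Delta^2-\sigma^2,\tag{14}$$

$$r'=\rho^2/2-\rho\sigma,\qquad\Delta'=2(\sigma-1)\Delta-m,\qquad m'=\lambda\Delta.\tag{15}$$

Up to the same error, nonnegativity of the variances gives

$$|\Delta+m|\le r-\rho^2/4.\tag{16}$$

For large $R$, define a box and a segment of initial states $(r,\sigma,\Delta,m)$:

$$\mathcal B=\{|r|\le R,\ \ |\sigma|,|\Delta|,|m|\le2R\},$$

$$\Gamma(\ell)=\big(\rho^2/4+\ell(R-\rho^2/4),\ \rho/2,\ 0,\ -\ell\big),\qquad0\le\ell\le1.$$

The point $\Gamma(0)$ is the equilibrium, and $\Gamma(1)\in\partial\mathcal B$.

### 5.2. Paths That Remain in the Box

We will shoot along $\Gamma$, in the spirit of Ważewski's method and of isolating neighborhoods [16]. The passages through $\sigma=0$ below are of the canard type studied in [17]. No results from either source are needed.

**Lemma 3.** *There are $R$ and $\eta>0$, depending only on $\rho$, such that the following holds for $0<\mu\le\eta$. Suppose that a Lipschitz curve $[0,\infty)\to\mathcal B$ starts on $\Gamma$ and satisfies (14)–(16) almost everywhere, up to additive errors of size at most $\eta$. Then the curve never meets $\partial\mathcal B$.*

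**Proof.** Fix $R$ large in terms of $\rho$, and put $\Lambda=\sqrt R/2$. Suppose that there are counterexamples with $\mu_n\le\eta_n\to0$. Shift time so that each meets $\partial\mathcal B$ at time $0$.

*Step 1: a limiting path.* Whenever $|\sigma_n|\ge R$, (14) gives $\mu_n\sigma_n'<-1$. So $\sigma_n$ cannot rise to $R$, and reaching $-R$ would force it out of the box. Hence $|\sigma_n|\le R$.

The functions $r_n,\Delta_n,m_n$ are uniformly Lipschitz. Along a subsequence, the starting times tend to some $\tau_0\in[-\infty,0]$, and these functions converge locally uniformly to $r,\Delta,m$. If $\tau_0$ is finite, the limits extend continuously to $\tau_0$, with initial values taken from $\Gamma$.

Put $h_n=r_n-\Delta_n^2$ and $h=r-\Delta^2$. On each bounded interval, (14) gives

$$\int(h_n-\sigma_n^2)^2=\mu_n\big[h_n\sigma_n-\sigma_n^3/3\big]-\mu_n\int h_n'\sigma_n+O(\eta_n)\longrightarrow0.$$

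Thus $h\ge0$, and $|\sigma_n|\to\sqrt h$ locally in $L^2$. On a compact interval where $h>0$, (14) allows $\sigma_n$ to cross zero only upward once $n$ is large. Along a further subsequence, therefore, $\sigma_n\to\sigma=\pm\sqrt h$ locally in $L^2$, with the following property.

> On each component of $\{h>0\}$, the sign of $\sigma$ changes at most once, from negative to positive. If $\tau_0$ is finite, then $h(\tau_0)>0$ and $\sigma>0$ on the first component.

The limit satisfies (15) almost everywhere, and it satisfies (16). Hence $\rho^2/4\le r\le R$, $|\Delta|\le\sqrt R$ and $|m|\le R+\sqrt R$. The face met at time $0$ must therefore be $r=R$.

Almost everywhere,

$$h'=\rho^2/2-\rho\sigma+4(1-\sigma)\Delta^2+2m\Delta.\tag{17}$$

The right side is continuous at each zero of $h$. A zero is an interior minimum, so $\rho^2/2+4\Delta^2+2m\Delta=0$ there. Consequently, **at every zero of $h$,**

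$$m\Delta<0,\qquad|\Delta|=\sqrt r,\qquad|m|=f(r):=2\sqrt r+\frac{\rho^2}{4\sqrt r}\in(2\sqrt r,\,3\sqrt r].\tag{18}$$

The function $f$ is increasing for $r\ge\rho^2/4$.

*Step 2: the state at time $0$.* We have $h(0)>0$, and $\sigma>0$ just after $0$, because otherwise $r$ would exceed $R$. Equations (15) are invariant under $(\Delta,m)\mapsto(-\Delta,-m)$. Put $\delta=(\rho/4)e^{-6\Lambda/\rho}$. We claim that, after this reflection if necessary:

**(a)** $\Delta(0)\ge0$ and $m(0)\ge-6\Lambda$, and either $\Delta(0)\ge\Lambda$ or $m(0)\le-\delta$.

**(b)** There is no zero $\tau>0$ of $h$ such that $r(\tau)\ge R/2$ and $\Delta\ge0$ on $[0,\tau]$.

*Case 1: $\tau_0=0$.* Here $\Delta(0)=0$ and $m(0)=-1$, which gives (a). While $\Delta\ge0$ we have $m\ge-1$, so (18) gives (b).

*Case 2: $\tau_0<0$ and $\sigma>0$ just before $0$.* Then $r$ is smooth near its maximum, so $\sigma(0)=\rho/2$ and $h'(0)\ge0$. We may take $\Delta(0)=\sqrt{R-\rho^2/4}\ge\Lambda$. By (17), $m(0)\ge-(2-\rho)\Delta(0)$. This gives (a), and also $2\Delta(0)+m(0)>0$. Since

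$$(2\Delta+m)'=-2(2\Delta+m)+(4\sigma+\lambda)\Delta,$$

the quantity $2\Delta+m$ stays positive while $\sigma,\Delta\ge0$. If $\Delta\ge0$ up to a first positive zero of $h$, then (18) makes this quantity negative there, a contradiction. This proves (b).

*Case 3: $\tau_0<0$ and $\sigma<0$ just before $0$.* Let $\tau_1$ be the left endpoint of the component of $\{h>0\}$ containing $0$. On $(\tau_1,0)$ we have $\sigma<0$ and $r'\ge\rho^2/2$, so $\tau_1$ is finite. It differs from $\tau_0$ by Step 1, so $h(\tau_1)=0$. Reflect so that $\Delta(\tau_1)>0$.

By (18), $\psi=-m-\Delta$ is positive at $\tau_1$, and $\rho\le|m(\tau_1)|\le6\Lambda$. The system

$$\Delta'=(2\sigma-1)\Delta+\psi,\qquad\psi'=(\rho-2\sigma)\Delta-\psi$$

has positive off-diagonal coefficients while $\sigma\le0$. Hence $0<\Delta<-m$ on $[\tau_1,0]$. On this interval $|m|$ decreases, with $|m|'\ge-|m|$.

Whenever $|m|\le\rho/4$ on this interval, we have $h\ge3r/4$, and so $(\sqrt r)'\ge\rho/3$. This can last for a time of at most $6\Lambda/\rho$. Therefore $m(0)\le-\delta$, which proves (a).

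Suppose that $\tau$ is a zero of the kind excluded in (b). By (18), $m(\tau)<0$. Since $m$ is nondecreasing on $[\tau_1,\tau]$, it is negative throughout, and (15) then keeps $\Delta>0$. Thus $|m|$ strictly decreases, and (18) gives $R/2\le r(\tau)<r(\tau_1)$. On the other hand,

$$J=\frac{2r}\rho+\log\Delta-\frac1\lambda\log|m|\qquad\text{satisfies}\qquad J'=\rho-2+\frac{|m|}\Delta+\frac\Delta{|m|}\ge\rho.$$

At both zeros, $J$ equals $2r/\rho+\frac12\log r-\lambda^{-1}\log f(r)$. The derivative of this expression is at least $2/\rho-1/(2\lambda r)$, which is positive for $r\ge R/2$. Hence $r(\tau)>r(\tau_1)$, a contradiction. This proves (b).

*Step 3: the asymmetry $m$ becomes large.* Since $r'\ge-\rho\sqrt R$, we have $r\ge R/2$ on $[0,\Lambda/\rho]$. By (b), $\sigma=\sqrt h>0$ on this interval as long as $\Delta$ remains nonnegative. If also $\Delta\le\Lambda$, then $\sigma\ge\Lambda$.

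Suppose that $\Delta(0)<\Lambda$. By (a), the function $F=\Lambda\Delta-m$ has $F(0)\ge\delta$. While $0\le\Delta\le\Lambda$,

$$\Delta'\ge F+(\Lambda-2)\Delta,\qquad F'=\Lambda\Delta'-\lambda\Delta\ge\Lambda F.$$

So $\Delta'\ge\delta e^{\Lambda\tau}$, and $\Delta$ reaches $\Lambda$ by time $\Lambda^{-1}\log(1+\Lambda^2/\delta)$. For large $R$, this time is at most $7/\rho$.

Once $\Delta\ge\Lambda$, it cannot fall below $\Lambda$ while $m\le10\Lambda$, because $\Delta'\ge(2\Lambda-2)\Lambda-10\Lambda>0$ at $\Delta=\Lambda$. Meanwhile $m'\ge\lambda\Lambda$, and $m\ge-6\Lambda$ by (a). For large $R$ we have $7/\rho+16/\lambda<\Lambda/\rho$. Hence there is a time at which $m\ge10\Lambda$, $\Delta>0$ and $\sigma>0$.

*Step 4: a large asymmetry is impossible.* By (18), $h$ has no zero while $m>6\Lambda$, so $\sigma$ stays positive during that time.

If $\Delta$ stayed positive forever, it would be integrable, since $m$ is bounded. Being Lipschitz, it would tend to zero. Then (15) would give $\Delta'\le-9\Lambda$ eventually, which is impossible. So $\Delta$ vanishes at some time $\tau_2$, with $m(\tau_2)\ge10\Lambda$ and $\sigma(\tau_2)>0$.

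Since $|\Delta|\le2\Lambda$, we have $m\ge8\Lambda$ on $[\tau_2,\tau_2+1]$. On this interval, $\Delta\le0$ implies $\Delta'\le2|\Delta|-m\le-4\Lambda$. Hence $\Delta(\tau_2+1)\le-4\Lambda$, contradicting $|\Delta|\le2\Lambda$. □

### 5.3. Choice of the Priors

**Proof of Theorem 3.** Fix $R$ and $\eta$ from Lemma 3. Recall that $\varepsilon=1/(2\rho\gamma b(q^*)^2)$. For large $C$, the following hold on a neighborhood of $\mathcal B$: the coordinates are valid, outputs are interior, $\mu\le\eta$, and the errors in (14)–(16) are at most $\eta/2$.

Each point $\Gamma(\ell)$ determines a state $(x_0,v_0)$. By (13),

$$w_j=\frac{\ell\,\big(R-\rho^2/4\pm1+O(\mu)\big)}{1+\varepsilon\xi_j},$$

which is positive for $\ell>0$. For a large number $\kappa$, give firm $i$ the prior

$$\kappa_{i,0}=\kappa,\qquad\alpha_{i,0}=1+\kappa/2,\qquad\nu_{i,0}=X_{-i,0},\qquad\beta_{i,0}=\kappa v_{i,0}/2.$$

The degenerate case $\ell=0$ gives the constant equilibrium path and is only auxiliary.

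In this proof, define $x_{t+1}=x_t+(q_{t+1}-x_t)/\kappa_{t+1}$ and $v_{i,t}=2\beta_{i,t}/\kappa_t$. By (1), we have $\nu_{i,t}=X_{-i,t}$, $V_{i,t}=v_{i,t}(1+O(1/\kappa))$, and

$$v_{i,t+1}=v_{i,t}+\frac1{\kappa_{t+1}}\Big(\frac{\kappa_t}{\kappa_{t+1}}(Q_{-i,t+1}-X_{-i,t})^2-v_{i,t}\Big).$$

This is an Euler scheme for (4) with steps $1/\kappa_{t+1}$. On $\mathcal B$, its error in the vector field is $O(1/\kappa)$. With all market parameters fixed, the same is true in the smooth coordinates $(r,\sigma,\Delta,m)$.

Suppose that a discrete path remains in $\mathcal B$, and interpolate it linearly in these coordinates. The box and the constraint (16) are convex. For large $\kappa$, independent of $\ell$, the interpolated curve therefore satisfies the hypotheses of Lemma 3. So the path remains in the interior of $\mathcal B$.

Let $\Theta$ be the set of $\ell\in[0,1]$ whose paths remain in $\mathcal B$. It is closed and contains $0$. It does not contain $1$, since $\Gamma(1)\in\partial\mathcal B$. Put $\ell^*=\max\Theta<1$.

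Suppose that learning converges from $\ell^*$. By Lemma 2, there is a neighborhood of the equilibrium such that any path visiting it at a sufficiently late time stays in $\mathcal B$ thereafter. The path from $\ell^*$ makes such a visit, and it lies in the interior of $\mathcal B$ until then. By continuity over finitely many periods, all nearby $\ell$ belong to $\Theta$. This contradicts the maximality of $\ell^*$.

Hence learning does not converge from $\ell^*$. In particular $\ell^*>0$, so the priors are proper. If the outputs had any limit, then (1) would give $V_{i,t}\to0$ and correct limiting means. By (2), the limit would be the equilibrium, and learning would converge. So the outputs do not converge.

Finally, the path stays in $\mathcal B$, where output deviations and forecast errors are $O(\varepsilon q^*)$. This gives (11) after enlarging $C$. □

## 6. Conclusions

The slope condition makes Bayesian fictitious play locally stable for every degree of risk aversion, but it does not ensure global convergence. With linear demand and quadratic costs, a small index $\gamma b\bar q^{\,2}$ ensures convergence from every prior, for heterogeneous firms and under demand shocks. When the index is large and there are many identical firms, estimated risk can sustain itself forever in a deterministic market.

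Several questions remain open. Without capacities, our results do not cover risk aversion between the orders $M$ and $M^2$. Theorem 3 requires many firms, and it does not show that the non-convergent priors have positive measure. Nonlinear demand is also left for future work.
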